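# A Short Proof that a Trained Model is a Conditional Risk Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wu, Dong and Li (2022) stated that an optimally trained universal model minimizes the conditional risk at its input. Their argument treats the conditional risk minimizer as a measurable function, which is not among their hypotheses. For a general loss, the known justification of this step is measurable selection theory. We give a self-contained proof of about one page, which uses no selection theorem, analytic sets, capacities or compactness. It covers every measurable loss on a standard Borel output space, and every other output space on which the conclusion holds (Theorem 2.1). We also recover the equivalence of training targets (Theorem 2.2), and show by examples why both statements need the qualifications we add.

## 1 Introduction

In supervised learning, the label is often not determined by the input. Noisy annotation and image super-resolution are two familiar cases. It is then natural to ask what an optimally trained model outputs. Theorem 2.1 of Xie et al. (2022) answers that, at input $y$, it outputs the point $z^*(y)$ with the least expected loss given $y$.

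The usual argument compares the trained model with the function $z^*$. This is allowed only if $z^*$ is measurable, because only then is it a model. If measurability is assumed, the textbook proof takes a few lines, and we do not improve on it. The theorem does not assume it, however, and its hypotheses do not imply it (Section 3.1). Nearly all the work in a complete proof lies in this step, and this is the step we simplify.

Our approach is to allow a non-measurable competitor. We describe it by countably many integer-valued functions and replace these, one at a time, by measurable functions. The resulting model beats the trained model almost everywhere that the competitor did. By optimality, this can happen only on a null set.

This work makes three contributions: (1) a short complete proof of the theorem, compared with earlier routes in Table 1; (2) a counterexample showing that it fails for arbitrary measurable output spaces; (3) a corrected form of the companion theorem on equivalent training targets.

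Section 2 states the theorems and Section 3 gives the examples. Section 4 discusses earlier work and Section 5 concludes. The proofs are collected in Appendix A.

**Table 1.** Routes to the theorem.

| Route | Condition | Tools beyond integration |
|---|---|---|
| Lehmann and Casella (1998); Xie et al. (2022) | $z^*$ measurable | none |
| Rockafellar and Wets (1998) | Euclidean outputs, normal integrand | selection from closed sets |
| Brown and Purves (1973); Steinwart (2007) | Polish output space | projection and selection theorems |
| This paper | $z^*$ measurable, or standard Borel output space | measurable hulls, one $\sigma$-algebra induction |

## 2 Theory

### 2.1 Notation

Let $X,Y,W$ be measurable spaces, and let $x\in X$ and $y\in Y$ be random variables. The label $g:X\times Y\to W$, the loss $L:W\times W\to\mathbb R\cup\{+\infty\}$ and the models $f(\cdot;\theta):Y\to W$ are measurable. Every measurable map $Y\to W$ is a model. The conditional risk and the risk are

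$$
r(y,w)=\mathbb E_{x\mid y}\big[L(w,g(x,y))\big],\qquad R(h)=\mathbb E_{x,y}\big[L(h(y),g(x,y))\big].
$$

As the original statement presupposes, the conditional distribution $x\mid y$ exists as a probability kernel, and these expectations are defined, possibly as $\pm\infty$. By Fubini's theorem, $r$ is jointly measurable, and every measurable $h$ satisfies

$$
R(h)=\mathbb E_y\big[r(y,h(y))\big]. \tag{1}
$$

We write $P$ for the law of $y$ and $\mathbb N=\{0,1,\dots\}$. "Almost surely" (a.s.) means outside a measurable set of $P$-measure zero.

A measurable space is *standard Borel* if it is isomorphic to a Borel subset of $\mathbb N^{\mathbb N}$. This includes every Borel subset of $\mathbb R^d$ or of any complete separable metric space. To see this, fix a dense sequence $(a_n)$ and code $w$ by the sequence whose $k$-th term is the first $n$ with $d(w,a_n)<2^{-k}$. The inverse map is a limit. The image is the Borel set of sequences for which this limit exists and has the given sequence as its code.

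### 2.2 The Output of a Trained Model

**Theorem 2.1.** *Assume one of the following:*

- *(a) some measurable $z^*:Y\to W$ satisfies $z^*(y)\in\arg\min_w r(y,w)$ a.s.;*
- *(b) $W$ is standard Borel.*

*If $\theta^*$ minimizes $R(f(\cdot;\theta))$ and the minimum is finite, then*

$$
f(y;\theta^*)\in\arg\min_w\ \mathbb E_{x\mid y}\big[L(w,g(x,y))\big]\quad\text{a.s.} \tag{2}
$$

*In particular, if the conditional risk has a unique minimizer $z^*(y)$, then $f(y;\theta^*)=z^*(y)$ a.s.*

Appendix A.1 contains the whole proof. Appendix A.2 adds the converse: a model satisfying (2) is optimal, and under (a) or (b) one exists whenever the conditional minimum is a.s. attained.

Theorem 2.1 has the full strength that the original statement can have.

1. Conclusion (2) itself implies (a). So the theorem covers every instance with finite risk in which the conclusion is true. Condition (b) can be checked without knowing anything about $z^*$.
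2. "Almost surely" cannot be removed, since changing a model on a null set leaves its risk unchanged.
3. Finiteness cannot be removed. Let $y$ be Cauchy, let the label be $\pm y$ with a fair independent sign, and use squared loss. Then $z^*=0$, but every model has infinite risk and is therefore optimal.

The original hypotheses $L(a,b)\ge L(a,a)$ and $L(a,b)\ge L(b,b)$ are not needed, and no continuity of $L$ is used.

### 2.3 Replacing the Training Target

The second theorem of Xie et al. compares training on the labels $g(x,y)$ with training on $z^*(y)$.

**Theorem 2.2.** *In the setting of Theorem 2.1, let $z^*$ be measurable and a.s. the unique conditional risk minimizer. Suppose that $L(a,b)\ge L(b,b)$ and $\mathbb E_y|L(z^*(y),z^*(y))|<\infty$. Then*

$$
\arg\min_\theta R(f(\cdot;\theta))\ \subseteq\ \arg\min_\theta\mathbb E_y\big[L(f(y;\theta),z^*(y))\big], \tag{3}
$$

*with equality if $L(a,b)>L(b,b)$ whenever $a\ne b$.*

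*If $W=\mathbb R^d$ and $L(a,b)=\|a-b\|_2^2$, then $z^*(y)=\mathbb E_{x\mid y}[g(x,y)]$ a.s. Moreover, there is a finite constant $C$ such that every measurable $h$ satisfies*

$$
R(h)=\mathbb E_y\|h(y)-z^*(y)\|_2^2+C. \tag{4}
$$

We prove this in Appendix A.3. The original statement asserts equality in (3) without strictness, which fails in the example of Section 3.2.

## 3 Two Examples on the Limits of the Theorems

Both losses below are nonnegative and vanish on the diagonal, so they satisfy the hypotheses of Xie et al.

### 3.1 An Optimal Model that is Not a Conditional Risk Minimizer

Let $y$ be uniform on $[0,1]$. Let $V\subset[0,1]$ be a Vitali set, so that $V$ is not null but all its measurable subsets are. Give

$$
W=\big([0,1]\times\{0,3\}\big)\cup\big(V\times\{1\}\big)
$$

the $\sigma$-algebra inherited from the Borel sets of $\mathbb R^2$. Independently of $y$, let $x$ equal $0$ with probability $2/3$ and $3$ with probability $1/3$. Put $g(x,y)=(y,x)$ and

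$$
L\big((t,s),(t',s')\big)=2\cdot\mathbf 1\{t\ne t'\}+(s-s')^2 .
$$

Then $r(y,(t,s))=2\cdot\mathbf 1\{t\ne y\}+(s-1)^2+2$. The unique minimizer $z^*(y)$ is $(y,1)$ for $y\in V$ and $(y,0)$ otherwise.

For measurable $h$, the set $\{y:h(y)=(y,1)\}$ is a measurable subset of $V$, hence null. Off this set $r(y,h(y))\ge3$, with equality only when $h(y)=(y,0)$. So the optimal models are exactly those equal to $(y,0)$ a.s., and none equals $z^*$ a.s. An argument that uses nothing about $W$ or $z^*$ therefore cannot prove the theorem.

A variation shows that case (b) contains a selection theorem. Given a Borel set $T\subseteq[0,1]^2$, replace $V\times\{1\}$ by a disjoint copy of $T$, and let the loss treat $(t,u)\in T$ as $(t,1)$. Now $W$ is standard Borel. Take measurable maps whose graphs lie in $T$ with probabilities approaching the supremum $p$. At each $y$, use the first one that lands in $T$, and use $(y,0)$ if none does. This model has the optimal risk $3-p$. By (2), it selects a point of $T$ above almost every $y$ in the projection of $T$.

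### 3.2 Two Training Targets that are Not Equivalent

Let $Y$ be a single point, $W=\{0,1,2\}$ and $L(a,b)=\mathbf 1\{|a-b|=2\}$. Let the label be uniform on $\{0,2\}$. The outputs $0,1,2$ have risks $\frac12,0,\frac12$, so $z^*=1$ is the only optimal output. But $L(a,1)=0$ for all $a$, so every output is optimal for the target $z^*$. The inclusion (3) is strict.

## 4 Related Works

Theorem 2.1 is a form of the classical principle that Bayes rules minimize posterior risk (Lehmann and Casella, 1998, Chapter 4), and we claim no novelty for the statement. Holzmann and Eulert (2014, Theorem 1) prove it, including the equality case, when the minimizer is a measurable functional of the conditional distribution. Adler and Öktem (2018) use the squared-loss case, where (4) is the usual Pythagorean identity. Brown and Purves (1973) and Steinwart (2007) handle measurability through selection theorems. The corresponding result in optimization is the interchange of minimization and integration (Rockafellar and Wets, 1998, Theorem 14.60; Chancelier et al., 2021). Splicing two models along a measurable set, as in our Step 1, is standard in that literature.

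Steps 2–4 of our proof amount to a proof of the measurable section theorem. Direct proofs of that theorem were given by Bass (2010), Lowther (2019) and Theodorakopoulos (2023). The proofs we know first represent the given set by a Suslin scheme or a projection, or approximate it by sets with compact sections. They then extract a point by completeness or compactness. For instance, Section 2 of Bass's corrected paper uses five preparatory results and auxiliary compact spaces. Our argument needs neither stage. It proves one property directly for all measurable sets, by checking generators, complements and unions.

The ingredients have precedents. Making measurable hulls disjoint is the device used to extend a measure to a countable partition (Bierlein, 1962). Hulls also underlie the classical proof that analytic sets are measurable, and choosing least indices recalls the Jankov–von Neumann leftmost branch (Kechris, 1995, Sections 18 and 29). Adding a witness for each countable union is borrowed from logic, as in Skolem functions and the lemma of Rasiowa and Sikorski (1950). What we contribute is their arrangement around the transfer rule in Step 2, which we have not seen elsewhere.

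## 5 Conclusion

An optimal model is beaten by a measurable competitor only on a null set. On a standard Borel space, any competitor can be replaced by a measurable one that wins almost everywhere the original did. These two elementary facts prove that a trained model minimizes the conditional risk, with no regularity assumption on the loss beyond measurability.

## References

- J. Adler and O. Öktem (2018). Deep Bayesian inversion. arXiv:1811.05910.
- R. F. Bass (2010). The measurability of hitting times. *Electron. Commun. Probab.* 15, 99–105. Corrected version: arXiv:1001.3619.
- D. Bierlein (1962). Über die Fortsetzung von Wahrscheinlichkeitsfeldern. *Z. Wahrscheinlichkeitstheorie* 1, 28–46.
- L. D. Brown and R. Purves (1973). Measurable selections of extrema. *Ann. Statist.* 1, 902–912.
- J.-P. Chancelier, M. De Lara and B. Tran (2021). Minimization interchange theorem on posets. arXiv:2107.05903.
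- H. Holzmann and M. Eulert (2014). The role of the information set for forecasting—with applications to risk management. *Ann. Appl. Stat.* 8, 595–621.
- A. S. Kechris (1995). *Classical Descriptive Set Theory*. Springer.
- E. L. Lehmann and G. Casella (1998). *Theory of Point Estimation*, 2nd ed. Springer.
- G. Lowther (2019). Proof of the measurable projection and section theorems. *Almost Sure* (blog), 10 January.
- H. Rasiowa and R. Sikorski (1950). A proof of the completeness theorem of Gödel. *Fund. Math.* 37, 193–200.
- R. T. Rockafellar and R. J.-B. Wets (1998). *Variational Analysis*. Springer.
- I. Steinwart (2007). How to compare different loss functions and their risks. *Constr. Approx.* 26, 225–287.
- S. Theodorakopoulos (2023). New proofs to measurable, predictable and optional section theorems. arXiv:2310.13086.
- Y. Xie, D. Wu, B. Dong and Q. Li (2022). Trained model in supervised deep learning is a conditional risk minimizer. arXiv:2202.03674.

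## Appendix A: Proofs

### A.1 Proof of Theorem 2.1

Write $f^*=f(\cdot;\theta^*)$.

**Step 1: measurable competitors.** Every measurable $h$ satisfies

$$
r(y,f^*(y))\le r(y,h(y))\quad\text{a.s.} \tag{5}
$$

Otherwise, use $h$ where the inequality fails and $f^*$ elsewhere. By (1) and the finiteness of $R(f^*)$, this model has strictly smaller risk than $f^*$, a contradiction. Taking $h=z^*$ proves case (a).

For case (b), regard $W$ as a Borel subset of $\mathbb N^{\mathbb N}$ and set $r(y,w)=+\infty$ for $w\notin W$. The same argument gives (5) for every measurable $h:Y\to\mathbb N^{\mathbb N}$, because the inequality can fail only where $h(y)\in W$.

**Step 2: measurable copies.** Call $B\subseteq Y$ *thick* if it meets every measurable set of positive probability. Equivalently, all its measurable supersets have probability one.

Let $\mathcal C$ be a set of arbitrary functions $Y\to\mathbb N$. A *copy* of $\mathcal C$ assigns a measurable $c':Y\to\mathbb N$ to each $c\in\mathcal C$, in such a way that $\{c_1=c_1',\dots,c_k=c_k'\}$ is thick for all $c_1,\dots,c_k\in\mathcal C$. Copies obey the following rule.

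> **Transfer.** If a measurable condition on $(y,c_1(y),\dots,c_k(y))$ holds for all $y$, then it holds for $(y,c_1'(y),\dots,c_k'(y))$ a.s.

Indeed, the set where the latter holds is measurable and contains a thick set.

*Claim: every countable set $\{c_1,c_2,\dots\}$ has a copy with $c_1'\le c_1$.*

Let $B$ be thick and $c:Y\to\mathbb N$ arbitrary. Let $H_n$ be a measurable superset of $B\cap\{c=n\}$ of least probability, obtained by intersecting a minimizing sequence. Let $c'(y)$ be the least $n$ with $y\in H_n$, or $0$ if there is none. Then $c'$ is measurable and $c'\le c$ on $B$.

The set $B\cap\{c=c'\}$ is again thick. To see this, let $P(A)>0$. The union of the $H_n$ contains $B$ and so has probability one. Hence $D=A\cap H_n\cap\{c'=n\}$ has positive probability for some $n$. The set $D$ must meet $B\cap\{c=n\}$, since otherwise $H_n\setminus D$ would contradict the minimality of $H_n$. Thus $A$ meets $B\cap\{c=c'\}$.

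Starting from $B=Y$, apply this to $c_1,c_2,\dots$ in turn, each time replacing $B$ by $B\cap\{c_k=c_k'\}$. This proves the claim.

**Step 3: copies respect measurable sets.** Fix an arbitrary map $z=(z_0,z_1,\dots):Y\to\mathbb N^{\mathbb N}$. For measurable $S\subseteq Y\times\mathbb N^{\mathbb N}$, put $e_S(y)=\mathbf 1_S(y,z(y))$. Call $S$ *good* if there is a countable set $\mathcal C_S$, containing $e_S$ and all the $z_i$, every copy of which satisfies

$$
e_S'(y)=\mathbf 1_S(y,z'(y))\quad\text{a.s.},\qquad\text{where } z'=(z_0',z_1',\dots). \tag{6}
$$

A copy of a larger set restricts to a copy of $\mathcal C_S$, so enlarging $\mathcal C_S$ preserves (6). The following three checks show that every measurable $S$ is good.

- *Generators.* For $S=A\times\{w:w_i=n\}$ with $A$ measurable, transfer the identity $e_S(y)=\mathbf 1_A(y)\,\mathbf 1\{z_i(y)=n\}$.
- *Complements.* If $S$ is good, add $e_{S^c}$ to $\mathcal C_S$ and transfer $e_{S^c}=1-e_S$.
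- *Unions.* Let $S=\bigcup_nS_n$ with each $S_n$ good. Let $\nu(y)$ be the least $n$ with $e_{S_n}(y)=e_S(y)$, and put $\mathcal C_S=\{e_S,\nu\}\cup\bigcup_n\mathcal C_{S_n}$. For each $n$, transfer the condition "$e_{S_n}\le e_S$, with equality if $\nu=n$". Since $\nu'$ takes values in $\mathbb N$, this gives $e_S'=\max_ne_{S_n}'$ a.s. So (6) for the $S_n$ yields (6) for $S$.

**Step 4: arbitrary competitors.** For each $y$, choose $z(y)$ with $r(y,z(y))<r(y,f^*(y))$ if there is such a point, and put $z(y)=f^*(y)$ otherwise. No measurability is asked of this choice. Let

$$
S=\{(y,w):r(y,f^*(y))\le r(y,w)\}.
$$

Thus $e_S(y)=1$ exactly when $f^*(y)$ minimizes $r(y,\cdot)$. By Step 2, $\mathcal C_S$ has a copy with $e_S'\le e_S$. Since $z'$ is measurable, (6) and (5) give

$$
e_S(y)\ \ge\ e_S'(y)\ =\ \mathbf 1_S(y,z'(y))\ =\ 1\quad\text{a.s.}
$$

This is (2). ∎

### A.2 The Converse of Theorem 2.1

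A model satisfying (2) is optimal by (1). In case (a), $z^*$ is such a model.

In case (b), suppose the conditional minimum is a.s. attained, and choose any $z:Y\to W$ that attains it a.s. Given a measurable $T\subseteq Y\times W$, apply Steps 2 and 3 to its complement $S$ in $Y\times\mathbb N^{\mathbb N}$, with $e_S'\le e_S$. Replace $z'$ by a fixed point of $W$ wherever it leaves $W$. This gives a measurable $h_T:Y\to W$ such that, a.s.,

$$
(y,z(y))\in T\ \Longrightarrow\ (y,h_T(y))\in T.
$$

It follows that the measurable function $m(y)=\inf_{q\in\mathbb Q}r(y,h_{\{r<q\}}(y))$ equals $r(y,z(y))$ a.s. For $T=\{(y,w)\in Y\times W:r(y,w)\le m(y)\}$, the model $h_T$ satisfies (2). ∎

### A.3 Proof of Theorem 2.2

By Theorem 2.1 and (1), the left side of (3) consists of the $\theta$ with $f(y;\theta)=z^*(y)$ a.s. The difference

$$
L(f(y;\theta),z^*(y))-L(z^*(y),z^*(y))
$$

is nonnegative for all $\theta$ and vanishes a.s. for these $\theta$. This gives (3). Under the strict inequality, its expectation vanishes for no other $\theta$, which gives equality.

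For squared loss, finiteness of the optimal risk implies $\mathbb E_{x\mid y}\|g(x,y)\|_2^2<\infty$ a.s. At such $y$, put $\mu(y)=\mathbb E_{x\mid y}[g(x,y)]$. Expanding the square gives

$$
r(y,w)=\|w-\mu(y)\|_2^2+r(y,\mu(y)).
$$

Hence $z^*=\mu$ a.s. Setting $w=h(y)$ and integrating gives (4), with $C=R(z^*)<\infty$. ∎
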